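# Deciding Expected-Runtime Bounds and Approximating Their Optimal Constants for Max–Min Randomized Recurrences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterjee, Fu and Murhekar gave sound algorithms that derive bounds $T(n)\le d\cdot f(n)+T(1)$, with $f\in\{\ln n,\,n,\,n\ln n\}$, from recurrences of randomized algorithms. They left completeness open. We show that their method is incomplete and give a complete one for a larger class. The class consists of univariate recurrences that take finitely many maxima and minima of branches. Each branch combines a positive power-logarithmic cost with non-negatively weighted decrement, division and averaging calls. For rational input data we prove three results.

1. Every bound $\mathcal O(n^s\ln^k n)$, with rational $s\ge0$ and integer $k\ge0$, is decidable. For the original language and its three bounds, linearly many arithmetic operations suffice.
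2. If such a bound holds and $f$ is non-constant, the least valid $d$ can be enclosed in an interval of length $\epsilon$. For a fixed recurrence and bound with integer exponents, this takes time $\epsilon^{-1}\mathrm{polylog}(1/\epsilon)$.
3. When maxima are allowed, the validity of a given $d$ is undecidable, even if only the base values vary.

## 1 Introduction

*Expected-runtime bounds.* The expected cost of a recursive randomized algorithm is usually described by a recurrence. An automated analysis should answer two questions about its solution $T$. Is $T\in\mathcal O(f)$ for a given $f$? If so, what is the least $d$ such that $T(n)\le d\cdot f(n)+T(1)$ for all $n$?

*Sound analysis.* Chatterjee, Fu and Murhekar [4] studied both questions for five kinds of recursive call and three choices of $f$. Their main theorems [4, Theorems 2 and 3] state that their algorithms *UniDec* and *UniSynth* are sound. The answer "fail" does not refute the bound, and the authors suspected that some true bounds are missed [4, Remark 5]. They prove no guarantee on the distance between the synthesized constant and the optimal one.

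*Challenges.* There are three difficulties.

- A true bound $d\cdot f+T(1)$ need not be inductive, however many initial values are checked separately.
- The divide-and-conquer master theorems [1,3,13] require a substantial part of the recursion to shrink the input by a constant factor. This excludes recurrences that mostly decrement $n$ and only rarely make a large jump.
- The optimal constant is a supremum over all $n$, so an asymptotic formula does not determine it. The ratio $T/f$ may oscillate, or approach its limit only at rate $1/\ln n$.

*Analysis problem.* We extend the language of [4] with arbitrary rational split ratios, polynomially weighted averages, coefficients that depend on $n$, and finite maxima and minima. Throughout, the recurrence has one variable, non-negative weights and positive costs. Our algorithms take rational data as input.

*Our contributions.*

1. *Complete decision.* We determine the order of $1+T$ whenever $T$ is polynomially bounded. This gives a sound and complete test for $T\in\mathcal O(n^s\ln^kn)$ with rational $s\ge0$ and integer $k\ge 0$ (Theorem 1). On the inputs of [4] it keeps the linear operation count of *UniDec*.
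2. *Optimal constants.* Whenever such a non-constant bound holds, we compute upper and lower bounds on the optimal constant that differ by at most $\epsilon$ (Theorem 2). For a fixed recurrence and bound with integer exponents, the time is nearly linear in $1/\epsilon$. The threshold defined for *UniSynth* can be exponential in $1/\epsilon$ (Example 2).
3. *Undecidability.* With maxima, no algorithm can test a given constant exactly (Theorem 3). The error $\epsilon$ in Theorem 2 therefore cannot be removed for the full class.

*Novelty and technical contribution.* For a single branch of divide-and-conquer type, the growth orders in Theorem 1 are essentially known [1,3,13]. Theorem 1 extends them to branches dominated by decrements and to max–min combinations. The main new result is Theorem 2. It rests on an upper certificate that needs no convergence of $T/f$ (Proposition 1), and on a lower bound that makes this certificate tight (Proposition 2).

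## 2 Recurrence Relations

We write $\mathbb N=\{1,2,\dots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$. Pairs of numbers are ordered lexicographically.

### 2.1 Max–Min Randomized Recurrences

**Calls.** An *index* is a function $\phi(n)=u\lfloor\gamma n+\gamma'\rfloor+v$ with $u\in\mathbb N$, $v\in\mathbb Z$ and $\gamma,\gamma'\in\mathbb Q$. Its *slope* is $u\gamma$. A *call* is a rational function $r(n)$, its *factor*, multiplied by one of the following:

- a *decrement* $T(n-\ell)$ with $\ell\in\mathbb N$;
- a *division* $T(\phi(n))$, where $\phi$ has slope $\beta\in(0,1)$;
- an *average* $\frac1n\sum_{j=\phi_1(n)}^{\phi_2(n)}\pi(j/n,1/n)\,T(j)$, where the slopes satisfy $0\le\beta_1<\beta_2\le1$ and $\pi$ is a polynomial with $\pi(x,0)\not\equiv0$.

Divisions and averages are called *jumps*.

**Branches.** A *toll* $g$ is a finite linear combination of terms $n^a\ln^bn$ with $a\in\mathbb Q$ and $b\in\mathbb N_0$. A *branch* $E$ is a toll plus finitely many calls. Substituting a function $h$ for $T$ gives
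$$E[h]=g+Kh,\qquad Kh(n)=\sum_{j<n}w(n,j)h(j).$$

**Recurrences.** A recurrence $G$ consists of positive base values $T(1),\dots,T(n_0)$ and non-empty finite sets of branches $\mathcal R_1,\dots,\mathcal R_I$, called *rows*. Its solution is given by
$$T(n)=\max_{1\le i\le I}\ \min_{E\in\mathcal R_i}E[T](n)\qquad(n>n_0).$$
The maximum models a choice of input case, and the minimum a choice of strategy.

We always assume that, for $n>n_0$, tolls and factors are positive, the weights $\pi(j/n,1/n)$ are non-negative, and all arguments of $T$ lie in $[1,n-1]$. Hence $w\ge0$ and $T>0$. Statements about algorithms assume rational coefficients and base values. All other statements allow real ones.

**Basic recurrences.** Put
$$\mathsf Uh(n)=\frac1n\sum_{j=1}^{n-1}h(j),\qquad \mathsf Vh(n)=\frac1n\Big(\sum_{j=\lceil n/2\rceil}^{n-1}h(j)+\sum_{j=\lfloor n/2\rfloor}^{n-1}h(j)\Big).$$
A *basic* recurrence has $n_0=1$ and the form
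$$T(n)=g(n)+a_1T(n-1)+a_2T(\lfloor n/2\rfloor)+a_3T(\lceil n/2\rceil)+a_4\mathsf UT(n)+a_5\mathsf VT(n).$$
Here $a_i\ge0$, and $g\ne0$ is a non-negative combination of $1/n,\ 1,\ \ln n,\ n,\ n\ln n$. The univariate recurrences of [4] are the basic ones whose non-zero coefficients are at least $1$.

### 2.2 Motivating Examples

**Example 1 (Incompleteness).** Let $T(n)=\ln n+2\,\mathsf UT(n)$ and $T(1)=1$. This describes random binary splitting with a logarithmic toll, and Theorem 1 gives $T=\Theta(n)$. Substituting $dn+1$ in the right-hand side gives $\ln n+d(n-1)+2(n-1)/n$. For every $d$, this exceeds $dn+1$ when $n$ is large. So no such template is inductive, and by [4, Theorem 2] *UniDec* must fail.

**Example 2 (Large thresholds).** Let $T(n)=n\ln n+\mathsf UT(n)$ and $f=n\ln n$. Up to a common factor, the pseudo-polynomial $p$ of [4] begins with $\frac12n\ln n+\frac14n$. The threshold $N$ in [4, Definition 4] must then satisfy $1/(2\ln N)<\epsilon$. Thus *UniSynth*, as defined, evaluates the recurrence up to some $N>e^{1/(2\epsilon)}$.

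**Example 3 (Rare restarts).** Let $T(n)=1+T(n-1)+\frac\nu nT(\lfloor n/2\rfloor)$ with $\nu>0$. This describes an incremental procedure that occasionally recomputes half of its work. Theorem 1 gives $\Theta(n)$ for $\nu<2$ and $\Theta(n\ln n)$ for $\nu=2$. For $\nu>2$ it gives $\Theta(n^\alpha)$, where $\alpha2^\alpha=\nu$.

## 3 Expected-Runtime Analysis

Write $F_{s,k}(n)=n^s\ln^kn$ and $c=T(1)$.

- *Input:* a recurrence $G$ and a bound $f=F_{s,k}$ with rational $s\ge0$ and $k\in\mathbb N_0$.
- *Decision problem:* determine whether $T\in\mathcal O(f)$.
- *Quantitative problem:* if $T\in\mathcal O(f)$ and $(s,k)\ne(0,0)$, approximate
$$d^*=\sup_{n\ge2}\frac{T(n)-c}{f(n)}.$$

Since $T>0$ and $f\to\infty$, we have $d^*\ge0$. Thus $d^*$ is the least $d$ such that $T(n)\le df(n)+c$ for all $n\ge1$. As in [4], $d_N$ denotes the maximum of the same quotient over $2\le n\le N$.

## 4 The Synthesis Algorithms

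*Main ideas.* We attach to each branch a function $\Psi$ that describes its effect on $F_{s,k}$. The sign of $\Psi(s)$ and the leading term of the toll settle the decision problem. For the quantitative problem we compute $T$ up to $N$ and bound the remaining values by a corrected template. The proofs are in the appendices.

**Guess-and-check functions.** The following two-sided form of [4, Theorem 1] holds by induction on $n$, because $w\ge0$.

**Lemma 1.** Let $N\ge n_0$.

1. If $T\le h$ on $[1,N]$ and every row contains a branch with $E[h](n)\le h(n)$ for all $n>N$, then $T\le h$.
2. If $T\ge h$ on $[1,N]$ and all branches of some row satisfy $E[h](n)\ge h(n)$ for all $n>N$, then $T\ge h$.

**Characteristic functions.** For a call let $r^\infty=\lim r(n)\in[0,\infty]$. For $s>-1$ define its *moment* $m(s)>0$ to be $1$ for a decrement, $\beta^s$ for a division, and $\int_{\beta_1}^{\beta_2}\pi(x,0)x^s\,dx$ for an average. For a branch put
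$$\sigma=\sum_{\text{decrements}}r^\infty,\qquad \Phi(s)=\sum_{\text{calls}}r^\infty m(s).$$

**Definition 1.** Every branch has one of three types.

- It is *fast* if $\sigma<1$ and every $r^\infty$ is finite. We set $\kappa=0$ and $\Psi(s)=1-\Phi(s)$.
- It is *slow* if $\sigma=1$ and $r^\infty=0$ for every jump. We set $\kappa=1$ and
$$\Psi(s)=\lambda+\mu s-\sum_{\text{jumps}}\big(\lim n\,r(n)\big)\,m(s),$$
where $\lambda=\lim n\big(1-\sum_{\text{decrements}}r(n)\big)$ and $\mu=\sum_{\text{decrements}}\ell\,r^\infty\ge1$.
- It is *explosive* otherwise. In that case $\Phi(s)\in(1,\infty]$ for every $s$.

The limits in the slow case are finite because the factors are rational functions. The moment of a jump has negative derivative and tends to $0$. Hence $\Psi$ is positive for large $s$, and either $\Psi$ is a positive constant or $\Psi'>0$ everywhere.

Define the polynomial
$$A_{s,k}(t)=\sum_{i=0}^k\binom ki\Psi^{(i)}(s)\,t^{k-i}.$$

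**Lemma 2.**

1. For a non-explosive branch, $s>-1$ and $k\in\mathbb N_0$,
$$n^\kappa(F_{s,k}-KF_{s,k})(n)=n^sA_{s,k}(\ln n)+\mathcal O\big(n^{\max(s,0)-1}\ln^{k+1}n\big).$$
For rational data and rational $s$, the implied constant and the range of validity are computable.
2. For a non-explosive branch, changing $h$ at finitely many points changes $n^\kappa Kh(n)$ by $\mathcal O(1/n)$.
3. For any branch, if $h\sim CF_{s,k}$ with $C>0$ and $s\ge0$, then $Kh(n)/h(n)\to\Phi(s)$.

### 4.1 Algorithm for the Decision Problem

**Definition 2 (Order).** For a non-explosive branch, define $(a,b)$ by $n^\kappa g(n)=\Theta(n^a\ln^bn)$, and let $\alpha=\min\{s\ge0:\Psi(s)\ge0\}$. Put
$$\omega(E)=\begin{cases}(\alpha,0)&\text{if }a<\alpha,\\ (a,b)&\text{if }a\ge\alpha\text{ and }\Psi(a)>0,\\ (a,b+1)&\text{if }a\ge\alpha\text{ and }\Psi(a)=0.\end{cases}$$
For an explosive branch put $\omega(E)=\infty$. Finally, let $\omega(G)=\max_i\min_{E\in\mathcal R_i}\omega(E)$.

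A branch is *admissible* for $(s,k)$ if $\omega(E)\le(s,k)$. The next lemma tests this without computing $\alpha$.

**Lemma 3.** Let $E$ be non-explosive, $s\ge0$ and $k\in\mathbb N_0$.

1. $E$ is admissible if and only if either $\Psi(s)>0$ and $(a,b)\le(s,k)$, or $\Psi(s)=0$ and $(a,b)<(s,k)$.
2. Suppose $\omega(E)\ge(s,k)>(0,0)$. If $\Psi(s)>0$, then $(a,b)\ge(s,k)$. If $\Psi(s)=0$ and $k\ge1$, then $(a,b)\ge(s,k-1)$.

**Algorithm** *FullDec*.

1. *Classification.* Find the type of each branch. For the non-explosive ones, find $(a,b)$ and the sign of $\Psi(s)$.
2. *Checking.* Using Lemma 3, answer "yes" if every row contains an admissible branch, and "no" otherwise.

**Theorem 1 (Soundness and completeness).** Let $G$ be a recurrence as in Section 2.1.

1. If $\omega(G)=(s,k)$, then $1+T(n)=\Theta(n^s\ln^kn)$. If $\omega(G)=\infty$, then $T(n)/n^s\to\infty$ for every $s$.
2. For rational data, rational $s\ge0$ and $k\in\mathbb N_0$, *FullDec* answers "yes" if and only if $T\in\mathcal O(F_{s,k})$.
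3. For basic recurrences and $f\in\{\ln n,\,n,\,n\ln n\}$, the number of arithmetic operations is linear in the size of the input.

In Example 1, $\Psi(s)=1-2/(s+1)$ and $(a,b)=(0,1)$. In Example 3, $\Psi(s)=s-\nu2^{-s}$ and $(a,b)=(1,0)$. The orders stated there follow.

### 4.2 Algorithm for the Quantitative Problem

Fix $f=F_{s,k}$ with rational $s\ge0$ and $(s,k)\ne(0,0)$, and assume $T\in\mathcal O(f)$. Let $q$ be the least common denominator of $s$ and all exponents of $n$ in the tolls. Let $M$ be one more than the largest exponent of $\ln n$ in $f$ and the tolls. Put
$$\Delta(n)=n^{-1/q}\ln^Mn .$$

**Local ratios.** For an admissible branch write $A=A_{s,k}$. Let $n^sB_0(\ln n)$ be the sum of the terms of $n^\kappa g$ in which $n$ has exponent $s$. Put $B=B_0$ if $s>0$, and $B=B_0-c\Psi(0)$ if $s=0$. Lemma 2, applied to $f$ and to the constant $1$, shows that for $D\ge0$ and $h=Df+c$,
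$$n^{\kappa-s}(h-E[h])(n)=DA(\ln n)-B(\ln n)+\mathcal O\big((1+D)\Delta(n)\big).\tag{1}$$

By Lemma 3 there are two possibilities.

- If $\Psi(s)=0$ and $k=0$, then $A\equiv B\equiv0$. We put $\rho_E=0$.
- Otherwise $A$ has positive leading coefficient, namely $\Psi(s)$ or $k\Psi'(s)$. Moreover $\deg B\le\deg A$, and the coefficient of $t^{\deg A}$ in $B$ is non-negative. We put $\rho_E=B/A$.

For a branch that is not admissible we put $\rho_E=\infty$. For $N$ so large that every non-zero $A$ is positive on $[\ln N,\infty)$, define
$$L=\max_i\min_{E\in\mathcal R_i}\lim_{t\to\infty}\rho_E(t),\qquad \Lambda_N=\max_i\min_{E\in\mathcal R_i}\sup_{t\ge\ln N}\rho_E(t).$$
Every row contains an admissible branch. Hence $0\le L<\infty$ and $\Lambda_N\downarrow L$.

**Proposition 1 (Upper certificate).** One can compute $N_0$ and $C$ such that, for all $N\ge N_0$,
$$d^*\le D_N+C(1+D_N)\Delta(N),\qquad\text{where }D_N=\max(d_N,\Lambda_N).$$

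The difference $\Lambda_N-L$ can be of order $1/\ln N$, so Proposition 1 alone would need exponentially many values of $T$. The next result shows that such an excess of $\Lambda_N$ over $L$ forces $d^*>L$, after which it no longer matters.

**Proposition 2 (Strict lower bound).** Let $D\ge0$. Suppose that all branches of some row satisfy $\rho_E(t)>D$ for large $t$. Then $d^*>D$.

**Corollary 1.** We have $d^*\ge L$, and $D_N=\max(d_N,L)$ for all sufficiently large $N$.

**Algorithm** *OptSynth*. The input includes $\epsilon\in\{\frac12,\frac14,\dots\}$. For $N=N_0,2N_0,4N_0,\dots$ perform the following steps.

1. *Lower bound.* Compute a rational $\underline d$ that approximates $\max(d_N,L)$ from below within $\epsilon/4$.
2. *Upper bound.* Compute a rational $\overline d$ that approximates $D_N+C(1+D_N)\Delta(N)$ from above within $\epsilon/4$.
3. *Stopping.* If $\overline d-\underline d\le\epsilon$, output both numbers.

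**Theorem 2 (Optimality).** Let $G$ have rational data. Let $f=F_{s,k}$ with rational $s\ge0$ and $(s,k)\ne(0,0)$, and suppose $T\in\mathcal O(f)$. Then *OptSynth* terminates, and
$$\underline d\le d^*\le\overline d\le\underline d+\epsilon .$$
For fixed $G$ and $f$, it uses $\epsilon^{-q}\,\mathrm{polylog}(1/\epsilon)$ bit operations. For basic recurrences and $f\in\{\ln n,\,n,\,n\ln n\}$, we have $q=1$.

*Remark (Bivariate recurrences).* By [4, Proposition 6], a separable bivariate recurrence of [4] has solution $\mathfrak h(n)T'(m)$, where $\mathfrak h$ is explicit and $T'$ solves a basic recurrence. Theorems 1 and 2 therefore apply to its bounds of the form $\mathfrak h(n)(df(m)+c)$.

### 4.3 Checking a Given Constant

By Theorem 2, the validity of a rational constant $d$ can be decided whenever $d\ne d^*$. This restriction cannot be dropped.

**Theorem 3 (Undecidability).** There is a fixed equation $T(n)=\max_rE_r[T](n)$, imposed for $n>623$, with the following properties. Each branch consists of an affine toll and divisions whose factors are constants summing to $1$. Given positive rational base values with $T(1)=1$, it is undecidable whether
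$$T(n)\le104\,n+1\quad\text{for all }n\ge1.$$
This holds even on instances with $T(n)=104n+\mathcal O(1)$.

## 5 Results on Classical Examples

We have not implemented the algorithms, but $L$ can be evaluated by hand. The table lists the seven benchmarks for which [4, Table 2] leaves a gap between $d_{100}$ and the constant synthesized at $\epsilon=0.01$. All have $T(1)=1$, and the last three are shown after reduction to one variable.

| Benchmark | Right-hand side | $f$ | Interval in [4] | $d^*=L$ |
|---|---|---|---|---|
| Randomized-Search | $6+\mathsf VT$ | $\ln n$ | $[15.129,\,19.762]$ | $6/(1-\ln2)$ |
| Quick-Sort | $2n+2\mathsf UT$ | $n\ln n$ | $[3.172,\,4.051]$ | $4$ |
| Quick-Select | $4+2n+\mathsf VT$ | $n$ | $[7.909,\,8.091]$ | $8$ |
| Diameter, $L_1$ | $2+3n+\mathsf UT$ | $n$ | $[5.918,\,6.071]$ | $6$ |
| Coupon-Collector | $1/n+T(n-1)$ | $\ln n$ | $[0.910,\,1.021]$ | $1$ |
| Channel, distributed | $e/n+T(n-1)$ | $\ln n$ | $[2.472,\,2.756]$ | $e$ |
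| Channel, concurrent | $e+T(n-1)$ | $n$ | $[2.691,\,2.756]$ | $e$ |

Corollary 1 gives $d^*\ge L$. Conversely, Lemma 1 applies to $Lf+1$ with $N=1$. This follows from $\mathsf U1\le\mathsf V1=1$, from $\ln(n-1)\le\ln n-1/n$, and from these elementary estimates for $n\ge2$:
$$\mathsf V[\ln n]\le\ln n-1+\ln2,\quad \mathsf V[n]\le\tfrac34n-\tfrac12,\quad \mathsf U[n]=\tfrac{n-1}2,\quad \mathsf U[n\ln n]\le\tfrac12n\ln n-\tfrac n4-\tfrac18 .$$
The leading terms of these classical recurrences are well known. The table only illustrates the method.

## 6 Related Work

The closest work is [4], from which we take the problems, the quantities $d_N$ and $d^*$, and the guess-and-check scheme. Sun et al. [15] develop that line towards tail bounds. PURRS [2] derives bounds valid for all $n$ for several classes of recurrences. Rustenholz et al. [14] search for inductive bounds of general monotone equations. We know of no earlier algorithm that approximates $d^*$ with a guarantee for the whole language of [4].

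Characteristic equations for divide-and-conquer recurrences are used by Akra and Bazzi [1] and Leighton [11]. Roura [13] and Bazzi and Mitter [3] treat random splits, and our $\Psi$ for fast branches follows these works. Drmota and Szpankowski [7] and Hwang, Janson and Tsai [9] obtain finer asymptotics, including oscillations, for linear recurrences with divisions.

For slow branches, $\Psi$ is analogous to the Laplace exponent in the work of Haas and Miermont [8] on non-increasing Markov chains with rare large jumps. Our weights need not be probabilities. Subtracting a lower-order term to make an induction work is a textbook device [6].

Krenn and Shallit [10] prove undecidability results for $k$-regular sequences, whose values are matrix products indexed by digits. Theorem 3 uses the same kind of encoding, but our language has no case distinction on digits, so we simulate one with a maximum. The undecidable problem we start from is due to Rote [12]. For weighted automata, Chistikov et al. [5] show that even the big-O problem is undecidable.

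## 7 Conclusion

For the recurrences of Section 2.1 with rational data, power-logarithmic bounds are decidable, their optimal constants are approximable, and exact constants cannot in general be checked.

Two questions remain. The implied constant in Theorem 2 depends on the recurrence, and we do not prove a running time polynomial in its bit length. Theorem 3 uses maxima, so it leaves open whether exact constants can be checked for basic recurrences.

## A Proof of Lemma 2

Write $F=F_{s,k}$, $t=\ln n$ and $s^+=\max(s,0)$. We first show that a jump, without its factor, maps $F$ to
$$n^s\sum_{i=0}^k\binom kim^{(i)}(s)\,t^{k-i}+\mathcal O(n^{s^+-1}t^{k+1}).\tag{2}$$

For a division, $\phi(n)=\beta n+\mathcal O(1)$. The mean value theorem gives
$$F(\phi(n))=n^s\beta^s(t+\ln\beta)^k+\mathcal O(n^{s-1}t^k),$$
which is (2).

For an average, replacing $\pi(j/n,1/n)$ by $\pi(j/n,0)$ costs $\mathcal O(n^{-2}\sum_{j<n}F(j))=\mathcal O(n^{s-1}t^k)$. Put $H(x)=\pi(x/n,0)F(x)$. We have $|H(j)-\int_j^{j+1}H|\le\int_j^{j+1}|H'|$, and the summation limits are $\beta_1n+\mathcal O(1)$ and $\beta_2n+\mathcal O(1)$. Therefore
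$$\Big|\sum_jH(j)-\int_{\beta_1n}^{\beta_2n}H\Big|=\mathcal O\Big(\int_1^n|H'|+\sup_{[1,n]}|H|+\int_0^1|H|\Big)=\mathcal O(n^{s^+}t^{k+1}).$$
The last step uses $|H'(x)|=\mathcal O(x^{s-1}(1+\ln x)^k)$ on $[1,n]$, and $s>-1$. Finally,
$$\frac1n\int_{\beta_1n}^{\beta_2n}H=n^s\int_{\beta_1}^{\beta_2}\pi(x,0)\,x^s(t+\ln x)^k\,dx,$$
and expanding the power gives (2).

*Part 1.* For each jump, $n^\kappa r(n)$ differs from its limit by $\mathcal O(1/n)$. So (2) gives the contribution of the jumps to $A_{s,k}$.

For the decrements, use $F(n-\ell)=F(n)-\ell F'(n)+\mathcal O(n^{s-2}t^k)$. Up to an error $\mathcal O(n^{s-1}t^k)$, the expression
$$n^\kappa\Big(F(n)-\sum_{\text{decrements}}r(n)F(n-\ell)\Big)$$
equals $(1-\sigma)F(n)$ in the fast case and $\lambda F(n)+\mu nF'(n)$ in the slow case. Since $nF'(n)=n^s(st^k+kt^{k-1})$, these are the remaining terms of $n^sA_{s,k}(t)$.

Every error above is bounded using explicit derivatives or the expansion of a given rational function at infinity. The constants are therefore computable.

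*Part 2.* For large $n$, only averages refer to a fixed argument $j$. They give it weight $\mathcal O(n^{-1-\kappa})$.

*Part 3.* Each call without its factor maps $F$ to $(m(s)+o(1))F(n)$. Its weights are non-negative, and it gives weight $\mathcal O(1/n)$ to any fixed argument. Hence it maps $h$ to $(m(s)+o(1))h(n)$. Multiply by the factors and sum. ∎

## B Proofs for Section 4.1

**Proof of Lemma 3.** The first coordinate of $\omega(E)$ is $\max(a,\alpha)$. There are three cases.

- If $\Psi(s)<0$, then $\alpha>s$, so $\omega(E)>(s,k)$.
- If $\Psi(s)\ge0$ and $a\ge s$, then $\omega(E)=(a,b)$, except that $\omega(E)=(a,b+1)$ when $a=s$ and $\Psi(s)=0$.
- If $\Psi(s)\ge0$ and $a<s$, then $\omega(E)\le(s,0)$. Equality is possible only if $\Psi(s)=0$ or $s=0$.

Both claims follow from this list. ∎

**Proof of Theorem 1.** Fix a real $s\ge0$, $k\in\mathbb N_0$ and $\eta\in(0,\frac12)$. Put
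$$z^\pm(n)=F_{s,k}(n)\pm n^{s-\eta},$$
and redefine $z^-$ to be $1$ at the finitely many points where it is not positive. For each non-explosive branch, Lemma 2 gives
$$n^{\kappa-s}(z^\pm-Kz^\pm)(n)=A_{s,k}(\ln n)\pm\Psi(s-\eta)\,n^{-\eta}+o(n^{-\eta}).\tag{3}$$

*Upper bound.* Suppose $\omega(G)\le(s,k)$, and choose an admissible branch in each row. Take $\eta$ so small that $a<s-\eta$ whenever $a<s$. For $z^-$, the right side of (3) is eventually positive, and its order is:

- $\ln^kn$ if $\Psi(s)>0$;
- $\ln^{k-1}n$ if $\Psi(s)=0$ and $k\ge1$, because $\Psi'(s)>0$;
- $n^{-\eta}$ if $\Psi(s)=0$ and $k=0$, because $\Psi(s-\eta)<0$.

In each case Lemma 3(1) gives $g=\mathcal O(z^--Kz^-)$. So there is an $N$ such that $E[Cz^-]\le Cz^-$ beyond $N$ for all large $C$. Increase $C$ until $T\le Cz^-$ on $[1,N]$. Lemma 1 gives $T=\mathcal O(F_{s,k})$.

*Lower bound.* Suppose $\omega(G)\ge(s,k)>(0,0)$, and take a row in which every branch has $\omega(E)\ge(s,k)$.

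For an explosive branch, $Kz^+\ge z^+$ eventually, by Lemma 2(3). The same inequality follows from (3) if $\Psi(s)<0$, or if $\Psi(s)=0$ and $k=0$. In the remaining cases, (3) and Lemma 3(2) give $z^+-Kz^+=\mathcal O(g)$.

So there is an $N$ such that, for all small $\delta>0$, every branch of the row satisfies $E[\delta z^+]\ge\delta z^+$ beyond $N$. Since $T>0$, we can also arrange $T\ge\delta z^+$ on $[1,N]$. Lemma 1 gives $T=\Omega(F_{s,k})$.

The two bounds prove part 1. For $\omega(G)=(0,0)$ only the upper bound is needed. For $\omega(G)=\infty$ the lower bound applies to every $s>0$.

*The algorithm.* By part 1, $T\in\mathcal O(F_{s,k})$ is equivalent to $\omega(G)\le(s,k)$, which is what *FullDec* tests. For rational $s$, the number $\Psi(s)$ is an explicit rational combination of rational powers of rationals. It is algebraic, so its sign is decidable. This proves part 2.

For a basic recurrence, one traversal of the input finds $a_1,\dots,a_5$ and the leading term of the toll. If $a_1<1$, the branch is fast, with
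$$\Psi(0)=1-\sum_ia_i,\qquad\Psi(1)=1-a_1-\tfrac12(a_2+a_3+a_4)-\tfrac34a_5 .$$
If $a_1=1$ and the other $a_i$ vanish, it is slow with $\Psi(s)=s$. Otherwise it is explosive. This proves part 3. ∎

## C Proofs for Section 4.2

**Proof of Proposition 1.** Take $N_0\ge\max(n_0,e^{2qM})$, so that $-x\Delta'(x)\ge\Delta(x)/(2q)$ for $x\ge N_0$. We enlarge $N_0$ below. For $N\ge N_0$ define
$$\chi(j)=\begin{cases}0&j\le N,\\ 2\Delta(N)-\Delta(j)&j>N,\end{cases}\qquad \xi=\chi f .$$
For $n>N$ and $1\le j<n$ we have
$$\Delta(n)\le\chi(n)\le2\Delta(N),\qquad \chi(n)-\chi(j)\ge\frac{\Delta(n)}{2q}\Big(1-\frac jn\Big).$$
For $j\le N$, the last inequality follows from $\chi(n)\ge\Delta(n)$. For $j>N$, integrate $-\Delta'$ over $[j,n]$ and use $\ln(n/j)\ge1-j/n$.

Consider an admissible branch and $n>N$. Then
$$(\xi-K\xi)(n)=\chi(n)(f-Kf)(n)+\sum_{j<n}w(n,j)f(j)\big(\chi(n)-\chi(j)\big).\tag{4}$$
We claim that, after enlarging $N_0$, there is a $\delta>0$ independent of $N$ such that
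$$n^{\kappa-s}(\xi-K\xi)(n)\ge\delta\Delta(n)\qquad(n>N).\tag{5}$$

If $A\not\equiv0$, Lemma 2 gives $n^{\kappa-s}(f-Kf)\ge\delta$ for large $n$. The sum in (4) is non-negative, so (5) follows.

If $A\equiv0$, then $k=0$ and $\Psi(s)=0$. By Lemma 2, the first term of (4), multiplied by $n^{\kappa-s}$, is $\mathcal O(\Delta(N)\ln n/n)=\mathcal O(\Delta(N)\Delta(n))$. Lemma 2 also gives
$$\sum_{j<n}w(n,j)f(j)\Big(1-\frac jn\Big)=\frac{(F_{s+1,0}-KF_{s+1,0})(n)}{n}-(f-Kf)(n)=n^{s-\kappa}\Big(\Psi(s+1)+\mathcal O\Big(\frac{\ln n}{n}\Big)\Big).$$
So the left side of (5) is at least $\big(\Psi(s+1)/(2q)-\mathcal O(\Delta(N))\big)\Delta(n)$. Since $\Psi(s+1)>0$, the claim follows.

In each row choose a branch attaining the minimum in the definition of $\Lambda_N$. It is admissible and satisfies $D_NA(t)-B(t)\ge0$ for $t\ge\ln N$. Also $D_N\ge L\ge0$. By (1) and (5), there is a $C'$ independent of $N$ such that
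$$h=D_Nf+c+C'(1+D_N)\,\xi$$
satisfies $E[h]\le h$ beyond $N$ for all chosen branches. On $[1,N]$ we have $T\le h$, because $D_N\ge\max(d_N,0)$. Lemma 1 gives $T\le h$ everywhere. As $\xi\le2\Delta(N)f$, we may take $C=2C'$.

The constants depend only on the computable errors in Lemma 2 and (1), the coefficients of the polynomials $A$, and the numbers $\Psi(s+1)$. Each coefficient used as a lower bound is a positive computable real. Hence $N_0$ and $C$ are computable. ∎

**Proof of Proposition 2.** Suppose $d^*\le D$. Put $h=Df+c$ and $y=h-T$, so that $y\ge0$ on $\mathbb N$. We consider only the branches of the given row. Call a branch *supercritical* if it is explosive or has $\Psi(s)<0$. The letter $\delta$ denotes a positive constant that may be decreased from step to step.

*Step 1: branches that are not supercritical.* Each such branch satisfies
$$E[h](n)\ge h(n)+\delta n^{s-\kappa}\qquad\text{for large }n.\tag{6}$$

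If the branch is admissible, then $\rho_E>D\ge0$ forces $A\not\equiv0$. The polynomial $B-DA$ is eventually positive, and so it is eventually bounded below by a positive constant. Now (1) gives (6).

If it is not admissible, Lemma 3(1) gives $(a,b)>(s,k)$ when $\Psi(s)>0$, and $(a,b)\ge(s,k)$ when $\Psi(s)=0$. By Lemma 2,
$$n^{\kappa-s}(h-Kh)=DA_{s,k}(\ln n)+c\Psi(0)n^{-s}+o(1).$$
This is $\mathcal O(\ln^kn)$ in the first case and $o(\ln^kn)$ in the second. In both cases $h-Kh=o(g)$ and $g=\Omega(n^{s-\kappa})$, which gives (6).

If $D=0$, we now replace $(s,k)$ by $(0,0)$. Supercritical branches remain supercritical, and (6) remains true for the others. In all cases $h$ is now asymptotic to a positive multiple of $F_{s,k}$.

*Step 2: a preliminary lower bound on $T$.* By Lemma 2, a supercritical branch is of one of two kinds.

- It is not slow, and $Kh/h\to\Phi:=\Phi(s)\in(1,\infty]$.
- It is slow, and $Kh=(1+(\gamma+o(1))/n)\,h$, where $\gamma=-\Psi(s)>0$.

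Together with (6), this shows that all branches of the row satisfy $E[h]\ge h$ beyond some point. Since $g>0$, they also satisfy $E[\delta_0h]\ge\delta_0h$ there for every $\delta_0\in(0,1)$. For small $\delta_0$, Lemma 1 gives $T\ge\delta_0h$ on $\mathbb N$.

*Step 3: removing supercritical branches.* For each $E$ we construct a non-explosive linear part $\tilde K$, with $\tilde\Psi(s)\ge0$, such that
$$h-E[T]\le\tilde Ky-\delta n^{s-\tilde\kappa}\qquad\text{for large }n.\tag{7}$$

If $E$ is not supercritical, take $\tilde K=K$ and use (6).

Otherwise, for $\tau\in[0,1]$ we have $E[T]\ge KT\ge\tau K(h-y)+(1-\tau)\delta_0Kh$. Hence
$$h-E[T]\le\tau Ky-\Gamma,\qquad \Gamma=\big(\tau+(1-\tau)\delta_0\big)Kh-h.$$
Take $\tilde K=\tau K$, with $\tau$ chosen as follows.

- If $E$ is not slow and $\Phi=\infty$, take $\tau=0$. Then $\tilde K$ is fast, $\tilde\Psi=1$, and eventually $\Gamma\ge h$.
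- If $E$ is not slow and $\Phi<\infty$, take a constant $\tau<1/\Phi$ so close to $1/\Phi$ that $(\tau+(1-\tau)\delta_0)\Phi>1$. Then $\tilde K$ is fast, $\tilde\Psi(s)=1-\tau\Phi>0$, and $\Gamma=\Omega(h)$.
- If $E$ is slow, take $\tau=1-\gamma/n$. Then $\tilde K$ is slow, $\tilde\Psi(s)=\Psi(s)+\gamma=0$, and $\Gamma=(\delta_0\gamma+o(1))h/n$.

Each choice gives (7). Now $T(n)$ is at least the minimum of $E[T](n)$ over the row. So, for every large $n$, one of the finitely many $\tilde K$ satisfies
$$y(n)\le\tilde Ky(n)-\delta n^{s-\tilde\kappa}.\tag{8}$$

*Step 4: contradiction.* Let $z(1)=1$ and $z(n)=n^s-n^{s-1/4}$ for $n\ge2$, so that $0<z(n)\le n^s$. By (3), the quantity $n^{\tilde\kappa-s}(z-\tilde Kz)$ is eventually positive and equals $\tilde\Psi(s)+\mathcal O(n^{-1/4})$.

Choose $\zeta>0$ with $\zeta\tilde\Psi'(s)<\delta$ for every $\tilde K$, and put $v_C=Cz-\zeta F_{s,1}$. For large $n$ and any $C\ge\zeta\ln(n-1)$, Lemma 2 gives
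$$\begin{aligned}n^{\tilde\kappa-s}(v_C-\tilde Kv_C)(n)&\ge\zeta\ln(n-1)\big(\tilde\Psi(s)+\mathcal O(n^{-1/4})\big)-\zeta\big(\tilde\Psi(s)\ln n+\tilde\Psi'(s)+o(1)\big)\\&=-\zeta\tilde\Psi'(s)+o(1)\;>\;-\delta .\end{aligned}\tag{9}$$
The error terms do not depend on $C$. Fix $N$ beyond which (8) and (9) hold. Then fix $C$ so large that $y\le v_C$ on $[1,N]$.

The function $v_C$ is eventually negative, while $y\ge0$. So there is a least $n>N$ with $y(n)>v_C(n)$. From $v_C(n-1)\ge y(n-1)\ge0$ we get $C\ge\zeta\ln(n-1)$. By (8), the minimality of $n$, and (9),
$$y(n)\le\tilde Kv_C(n)-\delta n^{s-\tilde\kappa}<v_C(n),$$
a contradiction. ∎

**Proof of Corollary 1.** We know that $d^*\ge0$. If $L>0$, apply Proposition 2 to a row attaining $L$ and to every $D\in[0,L)$. This gives $d^*\ge L$.

If $\Lambda_N=L$ for some $N$, the same holds for all larger $N$, and the second claim follows. Otherwise, as there are finitely many rows, one row satisfies $\sup_{t\ge\ln N}\rho_E(t)>L$ for all its branches and all large $N$.

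A rational function eventually has constant sign. So $\rho_E(t)>L$ for large $t$ throughout this row. Proposition 2 gives $d^*>L$, and hence $d_{N_1}>L$ for some $N_1$. Since $\Lambda_N\downarrow L$, eventually $\Lambda_N\le d_{N_1}\le d_N$. Then $D_N=d_N=\max(d_N,L)$. ∎

**Proof of Theorem 2.** Proposition 1 and Corollary 1 give $\underline d\le d^*\le\overline d$ in every round. Beyond a point independent of $\epsilon$, Corollary 1 also gives
$$\overline d-\underline d\le\epsilon/2+C(1+d^*)\Delta(N).$$
So the algorithm stops with $N=\mathcal O\big(\epsilon^{-q}\ln^{qM}(1/\epsilon)\big)$. It remains to bound the cost of a round.

Maintain the prefix sums of $j^uT(j)$ for the finitely many powers $u$ occurring in the polynomials $\pi$. Each new value of $T$ then needs $\mathcal O(1)$ arithmetic operations and evaluations of powers and logarithms.

Store the values as dyadic rationals, keep their prefix sums exactly, and compute each new value from the stored ones with relative error at most $\vartheta$. Tolls and weights are non-negative, and maxima and minima are monotone. By induction, the stored value at $n$ therefore lies between $(1-\vartheta)^nT(n)$ and $(1+\vartheta)^nT(n)$.

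For $n\le N$, the values $T(n)$ lie between $N^{-\mathcal O(1)}$ and $N^{\mathcal O(1)}$. Thus $\mathcal O(\log(N/\epsilon))$ bits suffice, and approximating $d_N$ costs $N\,\mathrm{polylog}(N/\epsilon)$ bit operations.

The coefficients of $A$ and $B$ are explicit expressions in rational powers and logarithms of rationals. They, and hence $L$, can be approximated in time $\mathrm{polylog}(1/\epsilon)$. For an admissible branch, $x\mapsto\rho_E(1/x)$ extends to $[0,1/\ln N_0]$ with a computable Lipschitz constant. A grid of $\mathcal O(1/\epsilon)$ points therefore approximates $\Lambda_N$ to the required accuracy.

Summing over the doubling rounds gives the stated bound. ∎

## D Proof of Theorem 3

We use the following result.

**Theorem (Rote [12, Theorem 4(b)]).** There are fixed rational stochastic $11\times11$ matrices $M_0,\dots,M_{51}$ and a fixed rational probability vector $p$ for which the following is undecidable. Given a rational vector $v\in[0,1]^{11}$, is there a product with $p^{\top}M_{\sigma_1}\cdots M_{\sigma_l}\,v>1/4$?

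We may require $l\ge1$, since the empty product can be tested directly.

*The equation.* Write each $r\in\{0,\dots,623\}$ as $r=12\sigma+i$ with $0\le i\le11$.

- If $i\ge1$, let $P_r$ be row $i$ of $M_\sigma$, and let $e_r=0$.
- If $i=0$, let $P_r=p^\top M_\sigma$ and $e_r=3/4$.

Omitting calls with coefficient zero, define
$$E_r[T](n)=102n+2r+e_r-104\sum_{j=1}^{11}jP_r(j)+\sum_{j=1}^{11}P_r(j)\,T\Big(12\Big\lfloor\frac{n-r}{624}\Big\rfloor+j\Big).$$
For $n\ge624$ the toll is positive and all arguments lie in $[1,n-1]$. The equation does not depend on $v$.

*The base values.* Put $x(w)=v$ for $1\le w\le51$. For $w\ge1$ and $0\le\sigma\le51$, put $x(52w+\sigma)=M_\sigma x(w)$. All these vectors lie in $[0,1]^{11}$. For $w\ge52$ they range over all products $M_{\sigma_1}\cdots M_{\sigma_l}v$ with $l\ge1$.

Define
$$R(12w+i)=x_i(w)-1\quad(w\ge1,\ 1\le i\le11),\qquad R(12w)=p^\top x(w)-\tfrac14\quad(w\ge52).$$
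Put $R(1)=-104$, and $R(n)=-1$ for all remaining $n$, each of which is at most $623$.

Take $T(n)=104n+1+R(n)$ as the base values for $n\le623$. They are positive, and $T(1)=1$.

*The solution.* We show by induction that $T(n)=104n+1+R(n)$ for all $n$. Let $n\ge624$, and write $n-r=624w+u$ with $0\le u<624$. Substitution gives
$$E_r[T](n)=104n+1-2u+e_r+\sum_{j=1}^{11}P_r(j)\,R(12w+j).$$

If $r=n\bmod624$, then $u=0$, $w\ge1$ and $n=12(52w+\sigma)+i$. The value is then $104n+1+R(n)$, which is at least $104n$.

For every other $r$ we have $u\ge1$. Since $R(12w+j)\le0$ for $1\le j\le11$, the value is at most $104n-\frac14$. The maximum therefore selects $r=n\bmod 624$, which completes the induction.

It follows that $T(n)=104n+\mathcal O(1)$. Moreover, $T(n)>104n+1$ for some $n$ exactly when $p^\top x(w)>1/4$ for some $w\ge52$. This is Rote's undecidable question. ∎
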